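# Limits of Estimation for Nonhomogeneous Poisson Processes from Aggregated Queueing Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arrival counts over intervals of fixed width do not determine the rate of a nonhomogeneous Poisson process inside those intervals. We find how much can be gained from the other counts that a service system records. The rate is assumed to be Lipschitz and bounded away from zero and infinity. The system is assumed to be Markovian with bounded jump rates, and to log counts and states but not durations. With $n$ independent realizations, the worst-case error of any estimator at an interior point of an interval is asymptotically at least an explicit constant times $(\ln\ln n/\ln n)^2$ for the cumulative rate, and an explicit constant times $\ln\ln n/\ln n$ for the rate. Both bounds, constants included, are attained from the arrival and departure counts of an $M_t/M/s$ queue with known service parameters and a recorded initial state whose known law decays geometrically. The same orders are attained if the queue starts empty.

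## 1 Introduction

The arrival stream of a service system is commonly modeled as a nonhomogeneous Poisson process (NHPP) $N$ with rate function $\lambda$ and cumulative rate function $\Lambda(t)=\int_0^t\lambda(u)\,du$. Often the only data are totals over consecutive intervals of width $\delta$. These totals usually include more than arrivals: completed services, blocked calls and abandonments may be counted too. Such counts depend on *when* customers arrived within an interval, since an early customer is more likely than a late one to have left by its end. The following definition covers a wide range of records of this kind. Throughout, the horizon $T$ is a multiple of $\delta$.

**Definition 1** *A count log with rate bound $\nu\in(0,\infty)$ is a vector $((N(k\delta),Z(k\delta)):k=0,\ldots,T/\delta)$, where $Z$ is a process on a countable set such that*

1. *$Z(0)$ is independent of $N$,*
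2. *at each event of $N$, the process $Z$ moves according to a stochastic matrix, and*
3. *between events of $N$, the process $Z$ evolves as a continuous-time Markov chain whose total jump rate from each state is at most $\nu$.*

*The matrix and the jump rates may change at multiples of $\delta$, but not in between. Neither they nor the law of $Z(0)$ depend on $\lambda$.*

The state may contain any number of cumulative counters. Definition 1 therefore includes networks of finitely many servers with phase-type service times, state-dependent routing and priorities, and exponential abandonment from finite waiting rooms. It does not include measured durations such as total waiting time (see Remark 1).

We observe $n$ i.i.d. copies of a count log, and wish to estimate $\Lambda(t)$ and $\lambda(t)$. The rate function is known to belong to
$$\mathcal F=\{\lambda:[0,T]\to[a,b]\ :\ |\lambda(u)-\lambda(v)|\le L|u-v|\text{ for all }u,v\},$$
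where $0<a<b$ and $L>0$. Let
$$R_n(t)=\inf_{\hat\Lambda}\sup_{\lambda\in\mathcal F}\big[E_\lambda(\hat\Lambda-\Lambda(t))^2\big]^{1/2},\qquad r_n(t)=\inf_{\hat\lambda}\sup_{\lambda\in\mathcal F}\big[E_\lambda(\hat\lambda-\lambda(t))^2\big]^{1/2},$$
where the infima are over all estimators. We write $\ell=\lfloor t/\delta\rfloor\delta$ for the start of the interval containing $t$, and set
$$w(t)=\sqrt{(t-\ell)(\ell+\delta-t)},\qquad m_n=\frac{\ln n}{\ln\ln n}.$$

Leemis [12] estimates $\Lambda$ at rate $n^{-1/2}$ from individual event times. Henderson [9] analyzes the piecewise-constant estimator built from arrival counts. When $\delta=\delta_n=o(n^{-1/4})$ and $\lambda$ is Lipschitz, it obeys the same central limit theorem as the Leemis estimator. When $\delta$ is fixed, it converges to the linear interpolant of $\Lambda$, and its bias at $t$ is $Lw(t)^2/2$ if $\lambda$ has slope $L$ on the interval. Smoother fits to the same counts are available (e.g., Chen and Schmeiser [4]), and shrinking intervals have recently been studied for more general jump processes (Bladt and Lemvig [2]). For fixed $\delta$, however, no function of the arrival counts is consistent throughout $\mathcal F$.

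There is a large literature on inferring unobserved features of a queue; see Asanjarani et al. [1]. For example, Larson [11] infers queue lengths from exact service epochs, and Goldenshluger and Koops [8] estimate service times from the queue-length path of an infinite-server system. We are not aware of earlier risk bounds for the arrival rate below the resolution of aggregated queueing counts.

Henderson motivates fixed widths by databases that record the aggregate performance of a service system, but his estimator uses only the arrival counts. This suggests two questions.

1. Can the rest of the record remove the bias, and if so, how quickly?
2. Can it relax the condition $\delta_n=o(n^{-1/4})$?

In Section 2 we show that for *every* count log, every fixed $\delta$, and every $t\in(0,T)$ that is not a multiple of $\delta$,
$$R_n(t)\ge(1+o(1))\frac{\pi^2}{8}\,\frac{Lw(t)^2}{m_n^2},\qquad r_n(t)\ge(1+o(1))\frac{\pi}{2}\,\frac{Lw(t)}{m_n}.\tag{1}$$
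We also show that, for a fixed rate bound, $\delta_n=o(n^{-1/4})$ is necessary for the central limit theorem to hold uniformly in $\lambda$ and $t$, whatever the log and the estimator.

In Section 3 we show that (1) cannot be improved. Equality holds for the arrival and departure counts of an $M_t/M/s$ queue with known service parameters, if the initial number of customers is recorded and has a known, geometrically decaying law. So one further counter removes the bias, and to first order no Markovian system with any number of counters does better. If the queue starts empty we obtain the same orders, with constants that are exact near constant rate functions.

Powers of $\ln\ln n/\ln n$ are familiar from the estimation of Poisson mixing densities (Hengartner [10], Roueff and Rydén [14]). There the law of the data is linear in the unknown function, so a lower bound follows by matching about $m_n$ moments. Here the law is nonlinear in $\lambda$, and a bound for all systems must control exponentially many iterated integrals. Our main step is an explicit pair of rate functions for which these integrals agree exactly up to a high order.

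Several ingredients are borrowed. The algebra of iterated integrals is due to K.-T. Chen [5], and their interpretation as probabilities of interleavings of Poisson processes appears in Chang et al. [3]. Cancelling them with nonresonant oscillations is an idea from control theory (Murray and Sastry [13]). The sign pattern in our example is the classical one of Korkin and Zolotarev, and the upper bounds use the Bohr–Favard inequality; see DeVore and Lorentz [6] for both.

## 2 Bounding the Error for Every Count Log

We begin with the perturbation. Fix a length $\Delta>0$ and an integer $M\ge3$, and put
$$\alpha=\frac{\pi}{2M},\qquad u(\theta)=\frac\Delta2(1-\cos\theta),\qquad u_j=u(2j\alpha),\quad j=0,\ldots,M.$$
Let $g$ be the continuous function on $[0,\Delta]$ with $g(0)=0$ and slope $(-1)^{j-1}L$ on $(u_{j-1},u_j)$. Let $G(v)=\int_0^v g$. Since $u_j-u_{j-1}=\Delta\sin\alpha\,\sin((2j-1)\alpha)$, induction on $j$ gives
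$$g(u_j)=(-1)^{j-1}\frac{L\Delta}{2}\tan\alpha\,\sin(2j\alpha),\qquad G(u_j)=(-1)^{j-1}\frac{L\Delta^2\tan\alpha\,\sin^2\alpha}{8\cos2\alpha}\sin(4j\alpha).\tag{2}$$
In particular $g(\Delta)=G(\Delta)=0$. Also $|g|\le L\Delta/M$, because $\tan\alpha\le4\alpha/\pi$.

If $M$ is odd, the middle segment has index $j=(M+1)/2$ and length $\Delta\sin\alpha\ge\Delta/M$. By (2), $(-1)^jG$ is positive at both of its ends, and its second derivative in between is $-L$. Hence
$$|G(\Delta/2)|\ge\frac{L\Delta^2}{8M^2}\qquad(M\text{ odd}).\tag{3}$$

For $k\ge1$ and $J\subseteq\{1,\ldots,k\}$, define
$$I(k,J)=\int_{0<v_1<\cdots<v_k<\Delta}\ \prod_{i\in J}g(v_i)\,dv_1\cdots dv_k.$$
Replacing $g$ by $-g$ leaves $I(k,J)$ unchanged when $|J|$ is even. The next lemma handles odd $|J|$.

**Lemma 1** *If $|J|$ is odd and $k+|J|<M$, then $I(k,J)=0$.*

**Proof:**

For real $\theta$, let
$$x(\theta)=\frac\Delta2\sin\theta,\qquad y(\theta)=\frac\Delta2\,g(u(\theta))\,|\sin\theta|.$$
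Both functions are continuous and $2\pi$-periodic; $x$ is odd and $y$ is even. For almost every $\theta\in(0,\pi)$ we have $g'(u(\theta))=L\operatorname{sgn}(\sin M\theta)$. The series $\operatorname{sgn}(\sin M\theta)=(4/\pi)\sum_{p\text{ odd}}p^{-1}\sin pM\theta$ converges in $L^2$, so we may multiply it by $x(\theta)$ and integrate term by term. This gives
$$g(u(\theta))=\frac{L\Delta}{\pi}\sum_{p=1,3,\ldots}\frac1p\left[\frac{\sin(pM-1)\theta}{pM-1}-\frac{\sin(pM+1)\theta}{pM+1}\right],\qquad0\le\theta\le\pi.$$
The product of this series with $x(\theta)$ is even, and so equals $y(\theta)$ for all $\theta$. Thus $y$ has an absolutely convergent Fourier series, and each of its frequencies lies within 2 of an odd multiple of $M$. The frequencies of $x$ are $\pm1$.

Take noncommuting symbols $X$ and $Y$, with weights 1 and 2. We work in the finite-dimensional algebra of polynomials in $X$ and $Y$ in which every word of total weight at least $M$ is set to zero. Let $U(\theta_0,\theta)$ solve
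$$\partial_\theta U(\theta_0,\theta)=U(\theta_0,\theta)\,[x(\theta)X+y(\theta)Y],\qquad U(\theta_0,\theta_0)=1.$$
Then $U(\theta_0,\theta_1)U(\theta_1,\theta_2)=U(\theta_0,\theta_2)$. Put $U_0=U(0,\pi)$. The word of length $k$ with $Y$ in the positions $J$ has weight $k+|J|$. If this is less than $M$, then Picard iteration and the substitution $v_i=u(\theta_i)$ show that its coefficient in $U_0$ is $I(k,J)$. It therefore suffices to prove that $U_0=\sigma U_0$, where $\sigma$ is the automorphism that fixes $X$ and sends $Y$ to $-Y$.

Suppose not, and let $K\ne0$ consist of the terms of $U_0-\sigma U_0$ of least length, say $k$. Every word in $K$ contains an odd number of $Y$'s. Because $x$ is odd and $y$ is even, $U(0,-\theta)$ and $\sigma U(0,\theta)$ solve the same initial value problem. Consequently
$$U(-\pi,\pi)=(\sigma U_0)^{-1}U_0=1+(\sigma U_0)^{-1}(U_0-\sigma U_0)=1+K+\text{longer words}.$$
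By periodicity, $U(\phi-\pi,\phi+\pi)=C^{-1}U(-\pi,\pi)C$, where $C=U(-\pi,\phi-\pi)$ has constant term 1. So for every $\phi$,
$$U(\phi-\pi,\phi+\pi)=1+K+\text{longer words}.$$

Now take a word with a nonzero coefficient in $K$, and let $J$ be the positions of its $Y$'s. For every $\phi$, that coefficient equals
$$\int_{-\pi<\theta_1<\cdots<\theta_k<\pi}\ \prod_{i\in J}y(\theta_i+\phi)\prod_{i\notin J}x(\theta_i+\phi)\,d\theta_1\cdots d\theta_k.$$
Regard the integrand as a function of $\phi$. Since $|J|$ is odd, each of its frequencies lies within $2|J|+(k-|J|)<M$ of an odd multiple of $M$, and is therefore nonzero. Averaging over $\phi\in[0,2\pi]$ shows that the coefficient is zero, a contradiction. ■

Let $S=[t_0,t_0+\Delta]$ be contained in one of the intervals $[k\delta,(k+1)\delta]$, and let $c\ge L\Delta/M$. Define
$$\lambda_\pm(v)=c\pm g(v-t_0)\quad(v\in S),\qquad\lambda_\pm(v)=c\quad(v\notin S).$$
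These functions belong to $\mathcal F$ whenever $a\le c-L\Delta/M$ and $c+L\Delta/M\le b$.

**Lemma 2** *For any count log with rate bound $\nu$, the total variation distance between the laws of $n$ independent copies under $\lambda_+$ and under $\lambda_-$ is at most*
$$n\left(\frac{e\kappa}{M}\right)^M,\qquad\text{where }\kappa=\Delta\,(c+\nu+\sqrt L).$$

**Proof:**

It suffices to treat $n=1$ and $M\ge\kappa$. By uniformization, the moves of $Z$ between arrivals can be generated by applying a stochastic matrix at the ticks of an independent Poisson clock of rate $\nu$. Call the ordered list of arrivals and ticks in $S$, without their times, the *pattern*.

Given the pattern and the state at the start of $S$, the state at the end of $S$ is drawn from a product of stochastic matrices that do not involve $\lambda$. The pattern also gives the number of arrivals in $S$. Nothing is logged in the interior of $S$, and $\lambda_+=\lambda_-$ outside $S$. Hence the log is generated from the pattern by the same randomization under both rates, and it suffices to bound the distance between the two laws of the pattern.

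Since $G(\Delta)=0$, a pattern of length $k$ with arrivals in the positions $A$ has probability
$$e^{-(c+\nu)\Delta}\,\nu^{k-|A|}\int_{0<v_1<\cdots<v_k<\Delta}\prod_{i\in A}(c\pm g(v_i))\,dv
=e^{-(c+\nu)\Delta}\,\nu^{k-|A|}\sum_{J\subseteq A}(\pm1)^{|J|}c^{|A|-|J|}I(k,J).$$
Subtracting and summing over patterns bounds the total variation distance by
$$\sum_{k\ge1}\ \sum_{|J|\text{ odd}}(c+\nu)^{k-|J|}\,|I(k,J)|.$$
Write $j=|J|$ and $i=k-j$. By Lemma 1, only terms with $i+2j\ge M$ contribute, and for these $|I(k,J)|\le(L\Delta/M)^j\Delta^k/k!$. For any $z\ge1$, the sum is therefore at most
$$\sum_{i+2j\ge M}\frac{((c+\nu)\Delta)^i}{i!}\,\frac{(L\Delta^2/M)^j}{j!}\le z^{-M}\exp\left((c+\nu)\Delta z+\frac{L\Delta^2z^2}{M}\right).$$
Taking $z=M/\kappa$ makes the argument of the exponential at most $M$. ■

We use Lemma 2 through the standard two-point bound. If two laws $P_\pm$ have total variation distance $d$ and parameter values $\vartheta_\pm$, then any estimator satisfies
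$$\max_\pm\big[E_\pm(\hat\vartheta-\vartheta_\pm)^2\big]^{1/2}\ge\tfrac12|\vartheta_+-\vartheta_-|\,(1-d).\tag{4}$$
(Integrate $|\hat\vartheta-\vartheta_+|+|\hat\vartheta-\vartheta_-|\ge|\vartheta_+-\vartheta_-|$ against the minimum of the two laws.) Consider first a fixed interval width.

**Proposition 1** *Fix $\delta$, a count log, and $t\in(0,T)$ that is not a multiple of $\delta$. Then*
$$\liminf_{n\to\infty}m_n^2R_n(t)\ge\frac{\pi^2}{8}Lw(t)^2\qquad\text{and}\qquad\liminf_{n\to\infty}m_nr_n(t)\ge\frac\pi2Lw(t).$$
*Both bounds remain true if $\mathcal F$ is replaced by its intersection with any fixed uniform neighborhood of a constant $c\in(a,b)$.*

**Proof:**

Fix $c\in(a,b)$ and $\eta>0$. Take $M=\lceil(1+\eta)m_n\rceil$ and $S=[\ell,\ell+\Delta]$, with $\Delta\in(t-\ell,\delta]$ to be chosen. Then $\lambda_\pm\to c$ uniformly. Since $M\ln M=(1+\eta+o(1))\ln n$ and $\kappa$ is bounded, the distance in Lemma 2 tends to zero.

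Let $\theta(\Delta)\in(0,\pi)$ solve $u(\theta)=t-\ell$. This angle is continuous and strictly decreasing in $\Delta$. For large $n$ we may thus choose $\Delta=\Delta_n\to\delta$ so that $\theta(\Delta_n)$ is an even multiple of $\alpha$, or so that it is an odd multiple of $\alpha$.

With the first choice, $t-\ell$ is one of the points $u_j$, and (2) gives
$$\tfrac12|\lambda_+(t)-\lambda_-(t)|=L\tan\alpha\,\sqrt{(t-\ell)(\ell+\Delta_n-t)}=(1+o(1))\frac{\pi Lw(t)}{2M}.$$

With the second choice, the two adjacent points $u_j$ are each at distance $(1+o(1))\alpha w(t)$ from $t-\ell$, because $u'(\theta)=\sqrt{u(\Delta-u)}$. By (2), $G=O(M^{-3})$ at those points, and $G$ is a parabola with $|G''|=L$ between them. Hence
$$\tfrac12|\Lambda_+(t)-\Lambda_-(t)|=|G(t-\ell)|=(1+o(1))\frac L2\alpha^2w(t)^2=(1+o(1))\frac{\pi^2Lw(t)^2}{8M^2}.$$
Apply (4) in each case, and let $\eta\downarrow0$. ■

Now let the width vary with $n$.

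**Proposition 2** *Let $\delta=\delta_n$, and allow the count log to depend on $n$, with a common rate bound $\nu$.*

1. *If $\delta_n=O(n^{-\gamma})$ for some $\gamma>0$, and $M\ge3$ is an odd integer exceeding $1/\gamma$, then at any interval midpoint $t_n$,*
$$R_n(t_n)\ge(1-o(1))\frac{L\delta_n^2}{8M^2}.$$
2. *Suppose there are estimators for which the distribution function of $\sqrt{n/\Lambda(t)}\,(\hat\Lambda_n(t)-\Lambda(t))$ converges to the standard normal one, uniformly in $\lambda\in\mathcal F$ and $t\in[T/2,T]$. Then $\delta_n=o(n^{-1/4})$.*

**Proof:**

Fix $c\in(a,b)$. For the first part, let $S$ be the whole interval containing $t_n$. The distance in Lemma 2 is $O(n\delta_n^M)=o(1)$, so (3) and (4) give the result.

For the second part, suppose that $\delta_n\ge\eta n^{-1/4}$ along a subsequence, for some $\eta>0$. Take $\Delta=\eta n^{-1/4}$, $S=[T-\Delta,T]$, $M=5$ and $t_n=T-\Delta/2$. The distance in Lemma 2 is $O(n^{-1/4})$. By (3), the values $\Lambda_\pm(t_n)$ lie on opposite sides of $ct_n$, each at distance at least $L\eta^2n^{-1/2}/200$ from it. The assumed convergence then keeps the two probabilities of the event $\{\hat\Lambda_n(t_n)\le ct_n\}$ bounded away from $1/2$, on opposite sides. This is a contradiction. ■

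So when the width shrinks polynomially, a count log can reduce the worst-case error of order $\delta_n^2$ found in [9] by at most a constant factor.

**Remark 1** The exclusion of durations matters. Suppose that a queue also logs the time integral of the number of customers over each interval. In an interval that starts empty and has one arrival and no departure, this integral reveals the arrival time exactly. Such a record is outside Definition 1, and our lower bounds do not apply to it.

## 3 Attaining the Bound with Departure Counts

Fix $\delta$ and a point $t\in(0,T)$ that is not a multiple of $\delta$. Let $N$ feed a queue with $s<\infty$ servers, exponential service at rate $\mu>0$ per server, and unlimited waiting room. Let $Q(v)$ be the number of customers present at time $v$. We assume that $s$, $\mu$ and the law of $Q(0)$ are known. We observe $Q(0)$ and the numbers of arrivals and departures in each interval, which form a count log with $\nu=s\mu$.

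We consider two initial conditions. The queue has a *warm start* if, for some $\rho\in(0,1)$, the ratios $P(Q(0)=q)/\rho^q$, $q\ge0$, are bounded away from zero and infinity. The steady-state law of any stable $M/M/s$ queue has this property. The queue has an *empty start* if $Q(0)=0$.

The estimators are defined in the same way in both cases. Let $A$ and $D$ be the numbers of arrivals and departures in $(\ell,\ell+\delta]$. The vector $V=(N(\ell),Q(\ell),A,D)$ can be computed from the log. Write $p_\lambda$ for its probability mass function and $\hat p_n$ for the empirical one, and set
$$\mathcal C_n=\{\lambda\in\mathcal F:\|\sqrt{\hat p_n}-\sqrt{p_\lambda}\|_2\le\epsilon_n\},\qquad\epsilon_n^2=\frac{(\ln n)^9}{n}.$$
Let $\hat\Lambda_n(t)$ be the average of the supremum and the infimum of $\Lambda(t)$ over $\mathcal C_n$, and define $\hat\lambda_n(t)$ likewise. Both are zero if $\mathcal C_n$ is empty. Their errors are governed by a modulus of continuity in Hellinger distance, in the spirit of Donoho and Liu [7].

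To evaluate that modulus we use the Bohr–Favard inequality [6, Chapter 7], in the following form. If $\varphi$ is $2\pi$-periodic with a Lipschitz derivative, and its Fourier coefficients of order less than $k$ in absolute value vanish, then
$$\|\varphi\|_\infty\le\frac{\pi^2}{8k^2}\|\varphi''\|_\infty,\qquad\|\varphi'\|_\infty\le\frac{\pi}{2k}\|\varphi''\|_\infty.\tag{5}$$
The next lemma is a local version of (5) for algebraic moments. The factor $x(1-x)$ is the one familiar from pointwise polynomial approximation [6, Chapter 8].

**Lemma 3** *Let $M=M_n\to\infty$, let $B\ge0$ be continuous on $[0,1]$, and let $f_n$ be functions on $[0,1]$ with Lipschitz derivatives. Suppose that*

1. *$f_n\to0$ and $f_n'\to0$ uniformly,*
2. *$|f_n''|\le B+o(1)$ almost everywhere, with a uniform $o(1)$ term, and*
3. *$\max_{0\le j\le M}\big|\int_0^1x^jf_n(x)\,dx\big|^{1/M}\to0$.*

*If $x_n\to x_0\in(0,1)$, then*
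$$\limsup_{n\to\infty}M^2|f_n(x_n)|\le\frac{\pi^2}8B(x_0)\,x_0(1-x_0),\qquad\limsup_{n\to\infty}M|f_n'(x_n)|\le\frac\pi2B(x_0)\sqrt{x_0(1-x_0)}.$$

**Proof:**

The absolute values of the coefficients of the $j$th Legendre polynomial on $[0,1]$ sum to $\sum_i\binom ji\binom{j+i}{i}\le8^j$, and its squared $L^2$ norm is $1/(2j+1)$. By the third hypothesis, the orthogonal projection of $f_n$ on polynomials of degree at most $M$ is therefore uniformly $o(M^{-2})$, as are its first two derivatives. After subtracting it, we may assume that $f_n$ is orthogonal to those polynomials.

Put $B_0=B(x_0)x_0(1-x_0)$ and fix $\zeta>0$. Choose a polynomial $q$, of degree $d$ say, such that
$$q(0)=q(1)=0,\qquad q(x_0)=1,\qquad|q(x)|B(x)\,x(1-x)\le B_0+\zeta\quad\text{on }[0,1].$$
A normalized Bernstein approximation to a narrow tent function at $x_0$ will do. With $x=(1-\cos\theta)/2$, define
$$\varphi_n(\theta)=\operatorname{sgn}(\sin\theta)\,q(x)f_n(x).$$
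This function is odd and periodic. Its derivative is Lipschitz, because $q(x)f_n(x)$ and its $\theta$-derivative vanish at multiples of $\pi$. Since $\sin k\theta/\sin\theta$ is a polynomial of degree $k-1$ in $x$,
$$\int_0^\pi\varphi_n(\theta)\sin k\theta\,d\theta=2\int_0^1q(x)f_n(x)\frac{\sin k\theta}{\sin\theta}\,dx=0\qquad(1\le k<M-d).$$

Now $(dx/d\theta)^2=x(1-x)$, so the first two hypotheses give $\|\varphi_n''\|_\infty\le B_0+\zeta+o(1)$. The first inequality in (5) then gives the bound on $f_n(x_n)$, with $B_0+\zeta$ in place of $B_0$. For the derivative, note that $|\varphi_n'|=|qf_n'+q'f_n|\sqrt{x(1-x)}$ and $f_n(x_n)=O(M^{-2})$, and apply the second inequality in (5). Finally let $\zeta\downarrow0$. ■

**Proposition 3** *For the $M_t/M/s$ queue with a warm start,*
$$\lim_{n\to\infty}m_n^2R_n(t)=\frac{\pi^2}{8}Lw(t)^2\qquad\text{and}\qquad\lim_{n\to\infty}m_nr_n(t)=\frac\pi2Lw(t),$$
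*and these limits are attained by $\hat\Lambda_n(t)$ and $\hat\lambda_n(t)$.*

**Proof:**

The lower bounds are in Proposition 1. The argument for the upper bounds has three steps, of which the first two also apply to an empty start.

*Step 1: reduction to pairs of rate functions.* For each value $v$ of $V$,
$$E_\lambda\big(\sqrt{\hat p_n(v)}-\sqrt{p_\lambda(v)}\big)^2\le\min\{1/n,\,2p_\lambda(v)\}.$$
All four coordinates of $V$ are at most $Q(0)+N(T)$, which has an exponential tail uniformly over $\mathcal F$. Use the first bound when all coordinates are at most a large multiple of $\ln n$, and the second otherwise. The sum over $v$ is $O((\ln n)^4/n)$. By Markov's inequality, the true rate lies outside $\mathcal C_n$ with probability $O((\ln n)^{-5})$. The estimators are bounded, so this event contributes $o(m_n^{-4})$ to their mean squared errors, uniformly over $\mathcal F$.

On the complementary event, each error is at most half the range of the corresponding quantity over $\mathcal C_n$. Moreover, for every member of $\mathcal C_n$, the vector $\sqrt{p_\lambda}$ is within $2\epsilon_n$ of its true value. Call two deterministic sequences $\lambda_n,\lambda_n^*\in\mathcal F$ *close* if
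$$\|\sqrt{p_{\lambda_n}}-\sqrt{p_{\lambda_n^*}}\|_2\le4\epsilon_n.$$
It suffices to show that close sequences satisfy
$$\limsup_{n\to\infty}m_n^2|\Lambda_n(t)-\Lambda_n^*(t)|\le\frac{\pi^2}4Lw(t)^2,\qquad\limsup_{n\to\infty}m_n|\lambda_n(t)-\lambda_n^*(t)|\le\pi Lw(t).\tag{6}$$

*Step 2: consequences of closeness.* By the triangle inequality, the square roots of the two probabilities of any event determined by $V$ differ by at most $4\epsilon_n$. Write $\xi=\Lambda(\ell+\delta)-\Lambda(\ell)$. The events $\{N(\ell)=0\}$ and $\{A=0\}$ give
$$\Lambda_n(\ell)-\Lambda_n^*(\ell)=O(\epsilon_n),\qquad\xi_n-\xi_n^*=O(\epsilon_n).\tag{7}$$

Fix $\eta\in(0,1)$ and let $M=\lfloor(1-\eta)m_n\rfloor$. Then $(M+1)!=n^{1-\eta+o(1)}$, and $C^M=n^{o(1)}$ for every constant $C>0$. Suppose that $E_j$ and $F_j$ are events determined by $V$ such that, uniformly over $\lambda\in\mathcal F$ and $0\le j\le M+1$,
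$$P_\lambda(F_j)\ge n^{-o(1)}\qquad\text{and}\qquad\beta_j(\lambda):=\frac{P_\lambda(E_j)}{P_\lambda(F_j)}\le\frac{n^{o(1)}}{j!}.\tag{8}$$
Then $|\sqrt{\beta_j(\lambda_n)}-\sqrt{\beta_j(\lambda_n^*)}|\le n^{o(1)}\epsilon_n$. Multiplying by the sum of the square roots gives
$$j!\,|\beta_j(\lambda_n)-\beta_j(\lambda_n^*)|\le n^{o(1)}\epsilon_n\sqrt{j!}\le n^{-\eta/2+o(1)}\qquad(0\le j\le M+1).\tag{9}$$
The $M$th root of the last expression tends to zero, as the third hypothesis of Lemma 3 requires.

*Step 3: moments of the rate function.* Take
$$E_j=\{Q(\ell)=s-1+j,\ A=1,\ D=j\},\qquad F_j=\{Q(\ell)=s-1+j,\ A=0\}.$$
On $E_j$, let $u$ be the time of the arrival and $\tau$ the time of the last departure, both measured from $\ell$, with $\tau=0$ if $j=0$. All servers are busy throughout the interval, except that one is idle during $(\tau,u)$ when $\tau<u$. Given $Q(\ell)$, the density of such a path is therefore
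$$\lambda(\ell+u)\,e^{-\xi}\,(s\mu)^j\exp\big(-s\mu\delta+\mu(u-\tau)^+\big).$$
Integrating over the ordered departure times yields
$$\beta_j(\lambda)=e^{-s\mu\delta}(s\mu)^j\int_0^\delta\lambda(\ell+u)\,k_j(u)\,du,\qquad k_j(u)=\frac{\delta^j}{j!}+\sum_{i\ge1}\frac{\mu^iu^{j+i}}{(j+i)!}.$$
We have $k_j\le e^{\mu\delta}\delta^j/j!$. By considering paths with no events, we also have $P_\lambda(F_j)\ge P(Q(0)=s-1+j)\,e^{-(b+s\mu)T}$. So (8) holds under a warm start.

Next observe that
$$k_j(u)-\mu k_{j+1}(u)=\frac{\mu u^{j+1}}{(j+1)!}+\frac{\delta^j}{j!}-\frac{\mu\delta^{j+1}}{(j+1)!}.$$
Together with (7) and (9), this shows that
$$\left|\int_0^\delta u^j\,[\lambda_n(\ell+u)-\lambda_n^*(\ell+u)]\,du\right|\le n^{-\eta/2+o(1)}\qquad(0\le j\le M+1).$$

Let $f_n(x)=\int_\ell^{\ell+\delta x}(\lambda_n-\lambda_n^*)$ for $x\in[0,1]$. The functions $f_n'$ are uniformly bounded and equicontinuous, and every subsequential limit has all of its moments equal to zero. Hence $f_n'\to0$ and $f_n\to0$ uniformly. Also $|f_n''|\le2L\delta^2$, and integration by parts bounds the moments of $f_n$ up to order $M$ by $n^{-\eta/2+o(1)}$.

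Apply Lemma 3 with $B=2L\delta^2$ and $x_n=x_0=(t-\ell)/\delta$, noting that $\delta^2x_0(1-x_0)=w(t)^2$. In view of (7), we obtain (6) with $M$ in place of $m_n$. Letting $\eta\downarrow0$ completes the proof. ■

This proof uses intervals in which a long queue drains. Long queues are much rarer after an empty start, so in that case we use intervals in which a long queue builds up. The natural time scale is then $\Lambda$, and $w(t)$ is replaced by
$$w_\lambda(t)=\frac{\sqrt{(\Lambda(t)-\Lambda(\ell))(\Lambda(\ell+\delta)-\Lambda(t))}}{\lambda(t)}.$$
If $\lambda$ is constant, then $w_\lambda(t)=w(t)$. In general, the averages of $\lambda$ over $[\ell,t]$ and $[t,\ell+\delta]$ sum to at most $2\lambda(t)+L\delta/2$, so
$$w_\lambda(t)\le\left(1+\frac{L\delta}{4a}\right)w(t).\tag{10}$$

**Proposition 4** *For the $M_t/M/s$ queue with an empty start, uniformly over $\lambda\in\mathcal F$,*
$$m_n^2\big[E_\lambda(\hat\Lambda_n(t)-\Lambda(t))^2\big]^{1/2}\le\frac{\pi^2}8Lw_\lambda(t)^2+o(1),$$
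$$m_n\big[E_\lambda(\hat\lambda_n(t)-\lambda(t))^2\big]^{1/2}\le\frac\pi2Lw_\lambda(t)+o(1).$$
*In particular, $R_n(t)$ has exact order $m_n^{-2}$ and $r_n(t)$ has exact order $m_n^{-1}$.*

**Proof:**

For $\lambda\in\mathcal F$, let $\tau:[0,1]\to[\ell,\ell+\delta]$ be the inverse of $v\mapsto(\Lambda(v)-\Lambda(\ell))/\xi$, and put
$$h(x)=e^{-\mu(\ell+\delta-\tau(x))},\qquad H(x)=\int_0^xh,\qquad\psi=H^{s-1}h.$$
Subscripts and stars on these functions indicate the rate from which they are built. Take
$$E_j=\{Q(\ell)=0,\ A=s+j,\ D=0\},\qquad F_j=\{Q(\ell)=0,\ A=0\}.$$
If $Q(\ell)=0$, the first $s$ arrivals enter service at once, and $D=0$ exactly when none of them finishes by time $\ell+\delta$. Therefore
$$\beta_j(\lambda)=\xi^{s+j}\int_{0<x_1<\cdots<x_{s+j}<1}\prod_{i=1}^sh(x_i)\,dx=\frac{\xi^{s+j}}{(s-1)!\,j!}\int_0^1\psi(x)(1-x)^j\,dx.$$
Since $P_\lambda(F_j)\ge e^{-bT}$, condition (8) holds. For close sequences, let $f_n=\psi_n-\psi_n^*$. By (7), (9) and the binomial theorem,
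$$\left|\int_0^1x^jf_n(x)\,dx\right|\le n^{-\eta/2+o(1)}\qquad(0\le j\le M+1).\tag{11}$$

If two close sequences converge uniformly, then (7) and (11) show that their limits have the same $\xi$ and the same $\psi$. The identity $H(x)^s=s\int_0^x\psi$ shows that they have the same $H$, and hence the same $h$ and $\tau$. So the two limits agree on $[\ell,\ell+\delta]$.

The class $\mathcal F$ is compact in the uniform norm, and $w_\lambda(t)$ is continuous in $\lambda$. We may therefore pass to subsequences in Step 1 of the previous proof. It suffices to prove (6), with $w_\lambda$ in place of $w$, for close sequences that both converge uniformly on $[\ell,\ell+\delta]$ to the limit $\lambda$ of the true rates.

Differentiation gives, for any member of $\mathcal F$,
$$h'=\frac{\mu\xi h}{\lambda(\tau)},\qquad h''=\xi^2h\left(\frac{\mu^2}{\lambda(\tau)^2}-\frac{\mu\lambda'(\tau)}{\lambda(\tau)^3}\right)\quad\text{a.e.}\tag{12}$$
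Thus $H_n,h_n,h_n'$ and their starred versions converge uniformly to $H,h,h'$, and so $f_n\to0$ and $f_n'\to0$ uniformly. Furthermore, $\psi''$ is $H^{s-1}h''$ plus a polynomial in $H,h,h'$. The derivatives of both rates are bounded by $L$, so
$$|f_n''|\le B+o(1),\qquad B=\frac{2L\mu\xi^2H^{s-1}h}{\lambda(\tau)^3}.$$

Define $x_n$ by $\tau_n(x_n)=t$. Then $x_n\to x_0\in(0,1)$, where $\tau(x_0)=t$ and $\xi^2x_0(1-x_0)=\lambda(t)^2w_\lambda(t)^2$. Put $\Gamma=\mu H(x_0)^{s-1}h(x_0)>0$. Lemma 3 gives
$$M^2|f_n(x_n)|\le\frac{\pi^2}{4}\,\frac{\Gamma Lw_\lambda(t)^2}{\lambda(t)}+o(1),\qquad M|f_n'(x_n)|\le\pi\,\frac{\Gamma\xi Lw_\lambda(t)}{\lambda(t)^2}+o(1).\tag{13}$$
By (11) and integration by parts, Lemma 3 also applies to $\int_0^xf_n=(H_n^s-(H_n^*)^s)/s$, this time with $B=0$. Since $H(x_0)>0$, it follows that $H_n(x_n)-H_n^*(x_n)=o(M^{-2})$.

Let $t_n^*=\tau_n^*(x_n)$. The definitions of $\psi$ and $h$ now give
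$$f_n(x_n)=(\Gamma+o(1))(t-t_n^*)+o(M^{-2}).\tag{14}$$
In particular, $t-t_n^*$ and $h_n(x_n)-h_n^*(x_n)$ are $O(M^{-2})$. By (7), $\Lambda_n(t)=\Lambda_n^*(t_n^*)+O(\epsilon_n)$, so
$$\Lambda_n(t)-\Lambda_n^*(t)=(\lambda(t)+o(1))(t_n^*-t)+O(\epsilon_n).\tag{15}$$
Finally, $\lambda_n^*(t_n^*)=\lambda_n^*(t)+O(M^{-2})$, and the first identity in (12) gives
$$f_n'(x_n)=\left(\frac{\Gamma\xi}{\lambda(t)^2}+o(1)\right)(\lambda_n^*(t)-\lambda_n(t))+O(M^{-2}).\tag{16}$$
Combining (13)–(16) and letting $\eta\downarrow0$ proves (6) with $w_\lambda$ in place of $w$. The statement about orders follows from (10) and Proposition 1. ■

Propositions 1 and 4 show that the constants in (1) are also exact for an empty start in a local sense: restrict $\mathcal F$ to a uniform neighborhood of a constant $c\in(a,b)$, let $n\to\infty$, and then shrink the neighborhood. We have not determined the constants over all of $\mathcal F$ for an empty start. By (10), they exceed those in (1) by factors of at most $(1+L\delta/(4a))^2$ and $1+L\delta/(4a)$, respectively.

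**Remark 2** It is essential that the number of servers be finite. With infinitely many exponential servers, the arrivals in an interval who leave before its end, and those who remain, form independent Poisson counts. Their means depend on $\lambda$ only through $\int\lambda(v)\,dv$ and $\int\lambda(v)e^{\mu v}\,dv$ over that interval. By the memoryless property, these two numbers per interval determine the law of the whole log. Neither $\Lambda(t)$ nor $\lambda(t)$ is then identifiable at an interior point.

The limits in Proposition 3 do not depend on $s$, $\mu$, $a$ or $b$. These parameters change the probability of an interval with $M$ events by a factor of order $C^M$, which is negligible on the logarithmic scale beside $1/M!$. The same observation shows that the limits are approached very slowly, since the information comes from the busiest intervals in the sample. We therefore offer the estimators of this section as a proof of sharpness rather than as a practical procedure. Within the class of count logs, a worst-case error that decreases polynomially in $n$ requires shrinking the intervals.
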